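# SELF-TUNING SPARSE RECOVERY VIA BOOTSTRAPPING: HOW FAR CAN COLLABORATION GO?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In high dimension, least squares with a convex penalty can miss the Bayes message-passing risk even when the signal law is known. JOBS fits $K$ estimates to $K$ bootstrap samples, couples them through a penalty on each coordinate, and averages them. We study what this scheme can achieve when the coupling penalty is free.

We construct *one* sequence of strongly convex penalties, indexed only by $K$, with which JOBS reaches the Bayes message-passing risk as the dimension and then $K$ tend to infinity. The same sequence works for every i.i.d. signal of finite positive variance, every Gaussian noise level and every bootstrap ratio. The design may be any proportionally underdetermined, orthogonally invariant matrix with a well-conditioned, non-flat limiting spectrum. The key fact is that bootstrap fluctuations carry global averages to each coordinate. A coordinate-separable convex program can therefore imitate a first-order procedure together with its data-driven tuning.

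For Gaussian designs and strongly convex penalties of quadratic growth, no JOBS estimator with fixed $K$ does better. If, in addition, there is noise and the suitably smoothed signal law is not log-concave, a gap that is uniform in $K$ remains for Bagging, for symmetric coupling, and for coupling without resampling. Our construction is an existence result and is not a practical algorithm.

## 1 INTRODUCTION

Compressed sensing asks for a signal $x^\star\in\mathbb R^n$ given $y=Ax^\star+z$, where $A\in\mathbb R^{m\times n}$ has fewer rows than columns and $z$ is noise. The standard answer is least squares with a convex penalty, such as the LASSO (Tibshirani, 1996). For large random matrices, the benchmark for efficient methods is the risk $\mathsf R_*$ of Bayes approximate message passing (AMP), which uses the law of the signal. For Gaussian matrices, $\mathsf R_*$ is optimal among first-order methods (Celentano et al., 2020). Outside a hard phase it is the Bayes risk itself (Reeves & Pfister, 2019; Barbier et al., 2019).

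Convex penalties often fall short of this benchmark. Celentano & Montanari (2022) prove a gap whenever a Gaussian smoothing of the signal law is not log-concave. Tan et al. (2026) obtain the corresponding result for rotationally invariant matrices. Both bounds allow the penalty to depend on the true model.

Resampling is another way to improve on the LASSO. Bagging (Breiman, 1996) averages estimates fitted independently to bootstrap samples, and its high-dimensional risk has been studied by Takahashi (2023) and Koriyama et al. (2024). JOBS (Liu et al., 2018) fits the estimates together under an $\ell_{1,2}$ penalty. Our starting point is *Sparse Recovery via Bootstrapping: Collaborative or Independent?* (Anonymous), which compares the two through upper bounds and simulations. Their peak performances in those simulations agree to within 3%. This leaves open whether collaboration can achieve anything that independent fitting cannot.

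We show that it can. After changing only the row penalty, JOBS reaches $\mathsf R_*$ in the model of Section 2, for every non-flat spectrum. The penalty uses no knowledge of the signal law, the noise level, the spectrum or the bootstrap ratio. Table 1 shows that collaboration, asymmetry and resampling are all needed.

| Scheme | Independent | Symmetric coupling | Any coupling, no resampling | Any coupling, bootstrap |
|---|---|---|---|---|
| Infimum of the risk | $\ge \mathsf R_*+\mathsf G$ | $\ge \mathsf R_*+\mathsf G$ | $\ge \mathsf R_*+c_0\mathsf G$ | $=\mathsf R_*$ |
| Knowledge of the model | allowed | allowed | allowed | not needed |

Table 1: Risks over all $K$ and all admissible penalties, for Gaussian designs with positive noise. The gap $\mathsf G$ and the constant $c_0>0$ are defined in Section 2.3.

The closest positive result that we know is due to Ivkov & Schramm (2024). Their semidefinite programs simulate AMP by incorporating prior information about the solution. Adaptive message passing (Fletcher et al., 2017) learns model parameters through explicit iterative updates. In our program the penalty is fixed in advance, and the data enter only through ordinary squared residuals.

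We use two known ideas. Geometrically decreasing weights can turn a feedforward computation into an energy minimization (Xie & Seung, 2003; Zach & Estellers, 2019). Averaging subsampled or sketched least-squares fits acts like ridge regression (LeJeune et al., 2020; Dereziński et al., 2020; Patil & Du, 2023). The main new ingredient is Lemma 10, which extracts coordinate averages from bootstrap fluctuations. Its form resembles the randomized diagonal estimator of Bekas et al. (2007), but we use the off-diagonal bias that arises because the probes depend on the matrix.

**NOTATIONS:** For a vector or matrix $V$ with $n$ rows, $V[i]$ is its $i$-th row, written as a column, and $\|V\|_n=\|V\|_F/\sqrt n$. Unmarked matrix norms are operator norms. We write $\langle v\rangle$ for the mean of the entries of $v$, $\odot$ for the entrywise product, and $\mathrm{clip}_r$ for projection onto $[-r,r]$. The bootstrap samples $\mathcal I_1,\dots,\mathcal I_K$ are independent, and each consists of $L$ uniform draws with replacement from $\{1,\dots,m\}$. Expectation over them is $\mathbb E_*$. "Whp" means with probability tending to one as $n\to\infty$.

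**The method:** Given a row penalty $\rho:\mathbb R^K\to\mathbb R$, let $X=(x_1,\dots,x_K)\in\mathbb R^{n\times K}$ minimize

$$\sum_{i=1}^n\rho(X[i])+\frac12\sum_{j=1}^K\big\|y[\mathcal I_j]-A[\mathcal I_j]x_j\big\|_2^2, \tag{1}$$

and return the plain average

$$x^\rho=\frac1K\sum_{j=1}^K x_j. \tag{2}$$

We call $\rho$ *admissible* if it is strongly convex and $\rho(v)\le C(1+\|v\|_2^2)$ for some $C$. Neither $K$ nor $\rho$ depends on $n$. The original JOBS uses $\rho(v)=\lambda\|v\|_2$, and the bagged LASSO uses $\rho(v)=\lambda\|v\|_1$. Both become admissible after adding an arbitrarily small ridge term.

## 2 THEORETICAL RESULTS

Unless stated otherwise, we work in the following model.

- **Dimensions.** $m/n\to\delta\in(0,1)$, and $L=\lceil cm\rceil$ for a fixed $c>0$.
- **Design.** $O_1AO_2$ has the law of $A$ for all orthogonal $O_1,O_2$. For some $\kappa$, the eigenvalues of $AA^T$ lie in $[1/\kappa,\kappa]$ whp. The empirical eigenvalue law of $H=A^TA$ converges in probability to the law of a variable $S$.
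- **Signal and noise.** The entries of $x^\star$ are i.i.d. from a law $\pi$ of finite positive variance, and $z\sim N(0,\sigma^2I)$ with $\sigma\ge0$. The design, signal, noise and bootstrap samples are independent.

The spectrum is *flat* if $S$ is constant on $\{S>0\}$. The *Gaussian design*, with i.i.d. $N(0,1/m)$ entries, satisfies the assumptions and is not flat.

### 2.1 Universality of JOBS

Let $\mathcal G$ be the class of real functions of finitely many variables that are the sum of a linear function and a bounded continuous function. It is closed under composition.

**Definition 1 (First-order procedure)** *A procedure $F$ takes a positive semidefinite $n\times n$ matrix $H$ and a vector $b$. It forms a finite list $v_1=b,v_2,\dots$ in which each new vector is one of:*

*(i) $g(v_1,\dots,v_t)$, with $g\in\mathcal G$ applied row by row;*

*(ii) $\psi(H)v_s$, with $\psi:[0,\infty)\to\mathbb R$ continuous;*

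*(iii) $\langle v_s\rangle\mathbf 1$.*

*The instructions do not depend on $n$. The last vector is the output $F(H,b)$. The procedure is local if it does not use (iii).*

A fixed number of iterations of soft or firm thresholding is a local procedure. Operation (iii) allows thresholds and other parameters to be chosen from the data.

**Theorem 2 (JOBS simulates first-order procedures)** *Fix a procedure $F$ and $M,\varepsilon>0$, and consider the bound*

$$\sup_{\|y\|_2\le M\sqrt n}\ \mathbb E_*\big\|x^\rho-F(A^TA,A^Ty)\big\|_n\le\varepsilon. \tag{3}$$

*(a) Fix a design and a ratio $c$ as in the model. For every sufficiently large $K$, there is an admissible $\rho$ for which (3) holds whp over $A$.*

*(b) Let $F$ be local and fix $\kappa$. For every sufficiently small $c$ there are $m_0,K_0$ with the following property. For each $K\ge K_0$, one admissible $\rho$ satisfies (3) for all $n\ge m\ge m_0$ and every deterministic $A$ with unit-norm rows and $\kappa^{-1}I\preceq AA^T\preceq\kappa I$.*

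The proof is in Appendices 6–9.

### 2.2 Noisy Recovery for JOBS

Let $X_0\sim\pi$ and $Z\sim N(0,1)$ be independent. Let $\mathrm{mmse}(\tau)$ be the least mean squared error for estimating $X_0$ from $X_0+\tau Z$. Put $d(\lambda)=\mathbb E[S/(S+\lambda)]$, with $d(0)=\delta$, and

$$\mathcal L(\omega)=\omega\Big(\frac1{d(\sigma^2/\omega)}-1\Big),\qquad \mathcal E(\tau)=\Big(\frac1{\mathrm{mmse}(\tau)}-\frac1{\tau^2}\Big)^{-1}.$$

The recursion

$$\bar\omega_0=\mathbb EX_0^2,\qquad \bar\tau_t^2=\mathcal L(\bar\omega_t),\qquad\bar\omega_{t+1}=\mathcal E(\bar\tau_t) \tag{4}$$

decreases to a limit $(\omega_*,\tau_*)$. The *Bayes message-passing risk* is $\mathsf R_*=\mathrm{mmse}(\tau_*)$ (Ma & Ping, 2017; Rangan et al., 2019). For the Gaussian design, $\tau_*$ is the largest solution of

$$\tau^2=\sigma^2+\mathrm{mmse}(\tau)/\delta. \tag{5}$$

Appendix 10 verifies these facts and proves our main theorem.

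**Theorem 3 (JOBS: one sequence of penalties for all non-flat models)** *There is a sequence of smooth admissible penalties $\rho_K:\mathbb R^K\to\mathbb R$ such that, for every $\delta,c,\pi,\sigma$, every design in the model with a non-flat spectrum, and every $\varepsilon>0$,*

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \mathbb P\Big\{\|x^{\rho_K}-x^\star\|_n^2>\mathsf R_*+\varepsilon\Big\}=0 .$$

Flat spectra must be excluded for any estimator. If $AA^T=I$, the models $(\pi,\sigma^2)=(N(0,1),1)$ and $(N(0,2),0)$ give the same law of $(A,y)$. In both, $\mathsf R_*$ is the Bayes risk, but the posterior means are $A^Ty/2$ and $A^Ty$.

**Theorem 4 (JOBS: matching lower bound)** *For the Gaussian design and any admissible $\rho$, the loss $\|x^\rho-x^\star\|_n^2$ converges in probability to a constant $\mathsf R(\rho)\ge\mathsf R_*$. This also holds without resampling, that is, when every $\mathcal I_j=\{1,\dots,m\}$.*

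Thus, for Gaussian designs and bootstrap samples, $\mathsf R(\rho_K)\to\inf_{K,\rho}\mathsf R(\rho)=\mathsf R_*$. Theorem 4 is proved by a reduction to Celentano et al. (2020).

### 2.3 Noisy Recovery for Bagging and Restricted Collaboration

Define

$$\mathrm{cmse}(\tau)=\inf\big\{\mathbb E(\theta(X_0+\tau Z)-X_0)^2:\ \theta\text{ Lipschitz},\ \theta'\le1\big\},\qquad \mathsf G=\mathrm{cmse}(\tau_*)-\mathsf R_*.$$

**Theorem 5 (Each ingredient is needed)** *Take the Gaussian design and $\sigma>0$. The following bounds hold for every $K$ and every admissible $\rho$.*

*(a) Independent fitting: if $\rho(v)=\sum_jf_j(v_j)$, then $\mathsf R(\rho)\ge\mathsf R_*+\mathsf G$.*

*(b) Symmetric coupling: if $\rho$ is permutation invariant, then $\mathsf R(\rho)\ge\mathsf R_*+\mathsf G$.*

*(c) No resampling: if every $\mathcal I_j=\{1,\dots,m\}$, then $\mathsf R(\rho)\ge\mathsf R_*+c_0\mathsf G$, where $c_0=c_0(\pi,\sigma,\delta)>0$.*

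*Moreover, $\mathsf G>0$ whenever the density of $X_0+\tau_*Z$ is not log-concave.*

The log-concavity criterion is the one found by Celentano & Montanari (2022) for a single estimate. Theorems 4 and 5 are proved in Appendix 11.

**JOBS vs Bagging bounds:** With any positive ridge term, the bagged LASSO falls under (a) and the original JOBS falls under (b). They therefore obey the same lower bound. Crossing it requires a coupling that gives different roles to different bootstrap samples.

### 2.4 The Parameters $(L,K)$

For the $\ell_{1,2}$ penalty, the source paper finds the best results near $L/m=0.4$. With the penalties $\rho_K$, every fixed ratio reaches $\mathsf R_*$, including the classical choice $L=m$.

The role of $K$ also changes. Additional samples reduce variance, and they also lengthen the computation that (1) can represent. Our proof gives no useful bound on $K$. The penalties are badly conditioned, are not norms, and need not give exactly sparse estimates.

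## 3 CONSEQUENCES FOR SPARSE RECONSTRUCTION

Take the Gaussian design and $\alpha\in(0,1)$. Call $\pi$ *$\alpha$-sparse* if $\pi(\{0\})\ge1-\alpha$. The phase transition of noiseless $\ell_1$ minimization is at

$$\delta_{\ell_1}(\alpha)=\min_{t\ge0}\big\{\alpha(1+t^2)+(1-\alpha)\mathbb E(|Z|-t)_+^2\big\}.$$

Let $\delta_*(\alpha)$ be the supremum of $\mathrm{mmse}(1)$ over $\alpha$-sparse laws. Donoho et al. (2013) identified this smaller threshold for message passing with minimax denoisers.

**Corollary 6 (Recovery below the $\ell_1$ threshold)** *We have $\delta_*(\alpha)<\delta_{\ell_1}(\alpha)$. If $\delta>\delta_*=\delta_*(\alpha)$, then for every $\alpha$-sparse $\pi$ in the model and every $\sigma\ge0$,*

$$\lim_{K\to\infty}\mathsf R(\rho_K)\le\frac{\delta\,\delta_*}{\delta-\delta_*}\,\sigma^2.$$

**Corollary 7 (Exponential separation from Bagging)** *Suppose in addition that $\pi$ has finite support. There is $c_1>0$ such that, for all sufficiently small $\sigma>0$, we have $\lim_K\mathsf R(\rho_K)\le e^{-c_1/\sigma^2}$, while every independent or symmetric admissible penalty has $\mathsf R(\rho)\ge c_1\sigma^2$.*

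The proofs are in Appendix 12.

## 4 CONCLUSION

We studied collaborative recovery from bootstrap samples with a general convex row penalty. In the model of Section 2: (i) JOBS approximates every procedure of Definition 1. (ii) For non-flat spectra, one sequence of penalties reaches the Bayes message-passing risk without tuning. (iii) For Gaussian designs, no admissible penalty does better. (iv) For Gaussian designs with noise, removing collaboration, asymmetry or resampling leaves a gap whenever the smoothed signal law is not log-concave. It remains open whether well-conditioned penalties with moderate $K$ can come close to (ii).

## REFERENCES

Anonymous. Sparse recovery via bootstrapping: Collaborative or independent? Manuscript.

J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116, 2019.

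C. Bekas, E. Kokiopoulou, and Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.*, 57, 2007.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, 2021.

L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50, 2022.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020. arXiv:2002.12903.

M. Dereziński, F. Liang, Z. Liao, and M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020.

D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 59, 2013.

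A. Fletcher, M. Sahraee-Ardakan, S. Rangan, and P. Schniter. Rigorous dynamics and consistent estimation in arbitrarily conditioned linear systems. *NeurIPS*, 2017.

D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 57, 2011.

M. Ivkov and T. Schramm. Semidefinite programs simulate approximate message passing robustly. *STOC*, 2024.

A. Javanmard and A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*, 2, 2013.

T. Koriyama, P. Patil, J.-H. Du, K. Tan, and P. C. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252, 2024.

D. LeJeune, H. Javadi, and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

L. Liu, S. P. Chin, and T. D. Tran. JOBS: Joint-sparse optimization from bootstrap samples. arXiv:1810.03743, 2018.

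B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, and F. Krzakala. Fluctuations, bias, variance & ensemble of learners: Exact asymptotics for convex losses in high-dimension. *ICML*, 2022.

J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 5, 2017.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.

S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 65, 2019.

G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 65, 2019.

T. Takahashi. Role of bootstrap averaging in generalized approximate message passing. arXiv:2302.00891, 2023.

B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

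R. Tibshirani. Regression shrinkage and selection via the Lasso. *J. R. Stat. Soc. B*, 58, 1996.

X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15, 2003.

C. Zach and V. Estellers. Contrastive learning for lifted networks. arXiv:1905.02507, 2019.

# APPENDIX

## 5 PRELIMINARY RESULTS

The function $\mathrm{mmse}(\tau)$ is continuous and increases strictly from $0$ to $\mathrm{Var}X_0$. For $\tau>0$ it is smaller than $\tau^2$ (Guo et al., 2011). If $p_\tau$ is the density of $X_0+\tau Z$ and $s_\tau=-p_\tau'/p_\tau$, then the posterior mean is $u-\tau^2s_\tau(u)$. We also use four published results.

**Fact A (Meckes, 2019, Chapter 5).** Let $O$ be Haar distributed on $SO(k)$ with $k\ge3$, and let $f$ be $\ell$-Lipschitz in Frobenius norm. Then $\mathbb P\{|f(O)-\mathbb Ef(O)|>t\}\le2e^{-kt^2/(C\ell^2)}$ for an absolute constant $C$.

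In particular, suppose that an $n\times n$ matrix $\Psi$ has bounded norm and a law invariant under orthogonal conjugation. For a fixed unit vector $v$ and fixed $t>0$, the event $|v^T\Psi v-\mathrm{tr}\Psi/n|>t$ then has exponentially small probability.

**Fact B (Ma & Ping, 2017; the general convergence theorem of Rangan et al., 2019).** Fix $\lambda_t>0$ and $\eta_t\in C_c^\infty(\mathbb R)$. Starting from $x^0=0$, iterate

$$\hat x^t=x^t+(H+\lambda_tI)^{-1}(A^Ty-Hx^t),\qquad u^t=x^t+\frac{\hat x^t-x^t}{d(\lambda_t)},\qquad x^{t+1}=\eta_t(u^t)-\langle\eta_t'(u^t)\rangle u^t. \tag{6}$$

Put $h_\lambda=S/((S+\lambda)d(\lambda))$ and $\mathcal T(\omega,\lambda)=\mathbb E[(\omega+\sigma^2/S)h_\lambda^2]-\omega$, where the integrand is zero at $S=0$. The empirical law of $(x^\star,u^t)$ converges in probability, in Wasserstein-2 distance, to the law of $(X_0,U_t)$ with $U_t=X_0+\tau_tZ$. Here

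$$\omega_0=\mathbb EX_0^2,\qquad\tau_t^2=\mathcal T(\omega_t,\lambda_t),\qquad\omega_{t+1}=\mathbb E\big(\eta_t(U_t)-\mathbb E[\eta_t'(U_t)]U_t-X_0\big)^2.$$

Moreover, in probability,

$$\|\hat x^t-x^\star\|_n^2\to\mathbb E\,\frac{\omega_t\lambda_t^2+\sigma^2S}{(S+\lambda_t)^2}. \tag{7}$$

**Fact C (Javanmard & Montanari, 2013; Celentano et al., 2020, Lemma 2 and Theorem 1).** Take the Gaussian design, and give the measurements i.i.d. labels from a finite set, independent of the data. Build finitely many vectors from $x^\star$, $z$ and the labels, using fixed Lipschitz row-wise maps and multiplication by $A$ and $A^T$.

1. The joint empirical law of the vectors in $\mathbb R^n$ converges in probability, in Wasserstein-2 distance, to a deterministic law. The same holds in $\mathbb R^m$.
2. If $v\in\mathbb R^n$ is built using $x^\star$ and $z$ only through $y$, then $\lim\|v-x^\star\|_n^2\ge\mathrm{mmse}(\tau)$, where $\tau$ is the largest solution of (5).

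Part 1 passes from bounded $\pi$ to finite variance by truncation, because the vectors are Lipschitz in $x^\star$.

**Fact D (Bellec & Zhang, 2021).** If $a\sim N(0,s^2I)$ and the smooth vector field $f$ and its Jacobian are square integrable, then

$$\mathbb E(a^Tf-s^2\,\mathrm{div}f)^2\le s^2\mathbb E\|f\|_2^2+s^4\mathbb E\|\nabla f\|_F^2.$$

## 6 CASCADES AS CONVEX PROGRAMS

We first record a continuity property. For $g\in\mathcal G$ and $B,\eta>0$, there is $C$, independent of $n$, such that

$$\|g(V)-g(V')\|_n\le\eta+C\|V-V'\|_n\quad\text{whenever }\|V\|_n\le B. \tag{8}$$

Indeed, at most a fraction $B^2/r^2$ of the rows of $V$ have norm above $r$. On the other rows, the bounded part $h$ of $g$ satisfies $|h(v)-h(v')|\le\eta/2+C\|v-v'\|_2$ for all $v'$. Taking $r$ large proves (8).

By (8) and polynomial approximation of $\psi$, every procedure is bounded and uniformly continuous on bounded sets of $(H,b)$. This holds for the norms $\|\cdot\|$ and $\|\cdot\|_n$, uniformly in $n$.

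Let $x^\circ=A^T(AA^T)^{-1}y$, so that $y=Ax^\circ$. Let $Q_j$ be the orthogonal projection onto the row space of $A[\mathcal I_j]$. A *cascade* is a sequence

$$x_j=t_j+Q_j(x^\circ-t_j),\qquad t_j=g_j(x_1,\dots,x_{j-1}),\quad g_j\in\mathcal G. \tag{9}$$

Thus $x_j$ is the interpolant of sample $j$ closest to the *target* $t_j$. A *readout* is a row-wise $\mathcal G$-function of the $x_j$. Since $\|x_j\|_n\le\|t_j\|_n+\|x^\circ\|_n$, each readout is bounded in terms of $\|x^\circ\|_n$ and the functions used.

**Lemma 8 (Convexification)** *Fix $g_1,\dots,g_K$ and $\kappa,B,\varepsilon>0$. There is a smooth admissible $\rho$ such that the minimizer of (1) is within $\varepsilon$ of the cascade (9) in $\|\cdot\|_n$. This holds for all dimensions and all samples, provided $AA^T\succeq I/\kappa$ and $\|x^\circ\|_n\le B$.*

*Proof.* Write $g_j=\ell_j+h_j$ with $\ell_j$ linear and $h_j$ bounded. Approximate $h_j$ on a large ball by a $C_c^\infty$ function whose supremum norm is no larger. The bounds on the cascade do not depend on this approximation. By Chebyshev's inequality, (8) and induction, the cascade changes arbitrarily little. So assume $h_j\in C_c^\infty$, with $h_1$ constant.

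Let $M\ge1+2\max_j\|h_j\|_\infty$ and $\beta\in(0,1)$. For $v\in\mathbb R^K$, put $e_j(v)=v_j-\ell_j(v_{<j})$ and

$$\varphi_j(v)=\tfrac12e_j(v)^2-Mh_j(v_{<j})\sin\frac{e_j(v)}M,\qquad\rho=\sum_{j=1}^K\beta^j\varphi_j .$$

Each $\varphi_j$ depends only on $v_{\le j}$, has a bounded Hessian, and satisfies $\partial_j^2\varphi_j\ge1/2$. Hence

$$\beta^{-(k+l)/2}\,\partial_k\partial_l\rho=\sum_{j\ge\max(k,l)}\beta^{j-(k+l)/2}\,\partial_k\partial_l\varphi_j=1_{k=l}\,\partial_k^2\varphi_k+O_M(\sqrt\beta)$$

uniformly in $v$. So $\rho$ is admissible for small $\beta$.

Now let $X$ minimize (1), and let $H_j=A[\mathcal I_j]^TA[\mathcal I_j]$. Stationarity in column $j$ gives

$$x_j=\tilde t_j+H_j(H_j+\beta^jI)^{-1}(x^\circ-\tilde t_j),\qquad\tilde t_j=\ell_j+h_j\cos\frac{e_j}M-\sum_{k>j}\beta^{k-j}\partial_j\varphi_k,$$

with all functions evaluated on the rows of $X$. The last sum has norm at most $C_M\beta(1+\|X\|_n)$.

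Since $\|x_j\|_n\le\|\tilde t_j\|_n+B$, induction gives $\|X\|_n\le C+C_M\beta(1+\|X\|_n)$ with $C$ independent of $M$. Thus $\|X\|_n\le2C+1$ once $\beta$ is small.

The matrix $H_j$ has the same range as $Q_j$, and its nonzero eigenvalues are at least $1/\kappa$. Therefore $\|H_j(H_j+\beta^jI)^{-1}-Q_j\|\le\kappa\beta$. Also $|1-\cos(e_j/M)|\le|e_j|/M$. So $X$ satisfies each equation in (9) up to an error $C'/M+C'_M\beta$.

The $g_j$ are Lipschitz. By induction, the distance from $X$ to the cascade is at most a fixed multiple of this error. Choose $M$ large and then $\beta$ small. ∎

## 7 THE MEAN BOOTSTRAP PROJECTION

Let $\bar Q=\mathbb E_*Q_1$. Let $q_1=1-(1-1/m)^L$ be the probability that a given index is drawn. Call $(A,L)$ *$\kappa$-regular* if $\kappa^{-1}I\preceq AA^T\preceq\kappa I$ and $q_1\in[1/\kappa,1-1/\kappa]$.

**Lemma 9 (Mean projection)**

*(a) If $(A,L)$ is $\kappa$-regular, then $\bar Q$ has rank $m$ and its nonzero eigenvalues lie in $[\kappa^{-3},1-\kappa^{-3}]$. In particular, $H_\circ=(I-\bar Q)^{-1}\bar Q$ is well defined.*

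*(b) In the model, $\|H_\circ-H/\mu\|\to0$ in probability, where $\mu>0$ solves $d(\mu)=\delta(1-e^{-c})$.*

*(c) Let $A$ have unit rows and $\kappa^{-1}I\preceq AA^T\preceq\kappa I$. If $c$ is small enough in terms of $\kappa$, and $m\ge c^{-2}$, then $\|H_\circ/c-H\|\le C_\kappa c$.*

*Proof.* Let $G=AA^T$. For a set $J$ of indices, let $Q_J=A[J]^TG_{JJ}^{-1}A[J]$.

(a) Let $P$ project onto the row space of $A$. Since $Q_J\succeq\kappa^{-1}A[J]^TA[J]$, we have $\bar Q\succeq q_1\kappa^{-2}P$. Next, $P-Q_J$ projects onto the span of the rows of $G^{-1}A$ with indices outside $J$. The matrix $G^{-1}A$ has Gram matrix $G^{-1}$, so the same argument gives $P-\bar Q\succeq(1-q_1)\kappa^{-2}P$.

(b) Work on the event $\kappa^{-1}I\preceq G\preceq\kappa I$. For $k\notin J$, put

$$\gamma_k(J)=\|(I-Q_J)A[k]\|_2^{-2}=\big((G_{J\cup k,J\cup k})^{-1}\big)_{kk}\in[1/\kappa,\kappa],$$

$$T_k(J)=\gamma_k(J)(I-Q_J)A[k]A[k]^T.$$

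Expansion in the dual basis and the Gram–Schmidt formula give, respectively,

$$Q_J=\sum_{k\in J}T_k(J\setminus k),\qquad Q_{J\cup k}-Q_J=T_k(J)(I-Q_J).$$

Also $\|\sum_{k\notin J}T_k(J)\|\le\kappa^2$. Let $\mathbb E_\ell$ average over sets of size $\ell$, and let $\bar Q_\ell=\mathbb E_\ell Q_J$. Double counting yields

$$\bar Q_{\ell+1}=\frac{\ell+1}{m-\ell}\,\mathbb E_\ell\sum_{k\notin J}T_k(J),\qquad\|\bar Q_{\ell+1}-\bar Q_\ell\|\le\frac{\kappa^2}{m-\ell}. \tag{10}$$

Take $\ell=\lfloor(1-e^{-c})m\rfloor$. A bootstrap sample has $\ell+o_P(m)$ distinct indices, and they form a uniform set given their number. Hence $\|\bar Q-\bar Q_\ell\|\to0$.

Given its eigenvalues $\Lambda$, the matrix $G$ has the law of $O\Lambda O^T$ with $O$ Haar on $SO(m)$. Each $\gamma_k(J)$ is $2\kappa^3$-Lipschitz in $O$. By permutation invariance, its conditional mean $\bar\gamma$ is the same for all $|J|=\ell$ and $k\notin J$. Fact A, a union bound over $k$, and Markov's inequality give $\mathbb E_\ell\max_{k\notin J}|\gamma_k(J)-\bar\gamma|\to0$ in probability.

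Since $(I-Q_J)A[k]=0$ for $k\in J$, (10) becomes

$$\bar Q=(I-\bar Q)H/\mu_n+o_P(1),\qquad\mu_n=\frac{m-\ell}{(\ell+1)\bar\gamma}.$$

Here $\mu_n$ stays in a compact subset of $(0,\infty)$. Thus $H_\circ=H/\mu_n+o_P(1)$ and $\bar Q=H(H+\mu_nI)^{-1}+o_P(1)$. Taking traces gives $d(\mu_n)\to\delta(1-e^{-c})$. Since $d$ is strictly decreasing, $\mu_n\to\mu$.

(c) Write $G=I+N$, where $N$ has zero diagonal and $\|N\|\le\kappa$. Let $P_J$ be the coordinate projection onto $J$, and let $Y_J$ be $G_{JJ}^{-1}$ padded with zeros. Then

$$Y_J=P_J-P_JNP_J+P_JNY_JNP_J,\qquad0\preceq Y_J\preceq\kappa P_J.$$

Let $q_r$ be the probability that $r$ given indices are all drawn. Then $q_3\le q_2\le(L/m)^2$ and $q_1=c+O(c^2)$. Moreover,

$$\mathbb E_*P_JNP_J=q_2N,\qquad\mathbb E_*P_JNP_JNP_J=q_3N^2+(q_2-q_3)\,\mathrm{diag}(N^2).$$

Hence $\bar Q=A^T(\mathbb E_*Y_J)A=cH+O_\kappa(c^2)$, which proves the claim. ∎

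## 8 BOOTSTRAP FLUCTUATIONS COMPUTE AVERAGES

For $N$ independent bootstrap samples, put

$$\xi_j=(Q_j-\bar Q)\mathbf 1,\qquad\Phi=\bar Q-\bar Q^2,\qquad\phi_r=\frac{\mathrm{tr}\,\Phi^r}n,\qquad\mathcal M_rf=\frac1N\sum_{j=1}^N\xi_j\odot\Phi^r(f\odot\xi_j).$$

**Lemma 10 (Averaging)** *Let $A$ be orthogonally invariant, let $L=O(n)$, and fix $N$. There is an absolute constant $C$ such that whp $\max_j\langle\xi_j^4\rangle\le C$ and, for $r=0,1$,*

$$\sup_{\|f\|_\infty\le1}\ \frac1n\Big\|\mathcal M_rf-\phi_1\phi_r\,f-(\phi_{r+1}-\phi_1\phi_r)\langle f\rangle\mathbf 1\Big\|_1\le\frac C{\sqrt N}. \tag{11}$$

*Proof.* Let $D_j=Q_j-\bar Q$. Then $\|D_j\|\le1$ and $\mathbb E_*D_kD_j=1_{j=k}\Phi$. By Fact A,

$$\xi_j^T\Phi^r\xi_k/n=\mathrm{tr}(D_j\Phi^rD_k)/n+o_P(1).$$

Changing one bootstrap draw changes one projection by a matrix of bounded norm and rank at most two. By the Efron–Stein inequality, the normalized trace has bootstrap variance $O(L/n^2)$. Thus

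$$\xi_j^T\Phi^r\xi_k/n=1_{j=k}\,\phi_{r+1}+o_P(1). \tag{12}$$

Let $\Sigma=N^{-1}\sum_j\xi_j\xi_j^T$, so that $\mathcal M_r=\Phi^r\odot\Sigma$. Since $\phi_1\le1/4$, (12) gives $\|\Sigma\|_F\le n/\sqrt N$ whp.

Replace $A$ by $AO^T$, where $O$ is an independent Haar rotation fixing $\mathbf 1$. This preserves the joint law of the design and the samples. It replaces $\xi_j$ by $O\xi_j$, and $\mathcal M_r$ by

$$\mathcal M_r(O)=(O\Phi^rO^T)\odot(O\Sigma O^T).$$

The vector $O\xi_j$ is a multiple of $\mathbf 1$ plus a uniformly oriented vector in $\mathbf 1^\perp$, and $\|\xi_j\|_n\le1$. Representing that direction by a centered Gaussian vector gives the fourth-moment bound.

For $f,g\in\{\pm1\}^n$, we have

$$\frac1n\,g^T\mathcal M_r(O)f=\frac1n\,\mathrm{tr}\big(\mathrm{diag}(g)\,O\Phi^rO^T\,\mathrm{diag}(f)\,O\Sigma O^T\big).$$

This is a Lipschitz function of $O$ with constant $4\|\Sigma\|_F/n\le4/\sqrt N$. Apply Fact A on $SO(n-1)$, with a union bound over the $4^n$ pairs. Whp, all these quantities are within $C/\sqrt N$ of their means over $O$. By bilinearity, the same holds for all $f,g\in[-1,1]^n$.

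It remains to compute the mean. The matrix $\mathbb E_O\mathcal M_r(O)$ commutes with all even permutation matrices. It therefore equals $aI+b\mathbf 1\mathbf 1^T/n$ for some $a,b$. Summing its entries and using (12) gives

$$a+b=\mathrm{tr}(\Phi^r\Sigma)/n=\phi_{r+1}+o_P(1).$$

The matrix $O\Phi^rO^T$ has the same law as $\Phi^r$. So Fact A and Markov's inequality give $\mathbb E_O\max_i|(O\Phi^rO^T)_{ii}-\phi_r|=o_P(1)$. Taking the trace of the mean then gives

$$a+b/n=\phi_r\,\mathrm{tr}\Sigma/n+o_P(1)=\phi_r\phi_1+o_P(1).$$

These two equations determine $a$ and $b$ and prove (11). ∎

## 9 PROOF OF THEOREM 2

We prove a version in which the penalty is uniform over designs and bootstrap ratios.

**Proposition 11 (Uniform simulation)** *Fix $F$, $\kappa\ge2$ and $\varepsilon>0$. For all sufficiently large $K$, there is a smooth admissible $\rho$, depending only on $(F,\kappa,\varepsilon,K)$, for which the bound*

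$$\sup_{\|y\|_2\le\kappa\sqrt n}\mathbb E_*\|x^\rho-F(H_\circ,H_\circ x^\circ)\|_n\le\varepsilon$$

*holds in the following two senses.*

*(a) If $F$ is local, it holds for every $\kappa$-regular $(A,L)$.*

*(b) For any $F$, it holds whp along every orthogonally invariant sequence that is $\kappa$-regular whp and has $m/n\in[1/\kappa,1-1/\kappa]$ for large $n$.*

*Proof.* Call a vector *reachable* if readouts approximate it to any prescribed accuracy in $\sup_y\mathbb E_*\|\cdot\|_n$, in the sense of (a) or (b). The functions in the cascade may depend on $\kappa$ and the accuracy, but not otherwise on $(A,L)$. Cascades can be concatenated using fresh samples. By (8), operation (i) preserves reachability for vectors of bounded norm $\|\cdot\|_n$.

*Operation (ii).* Given a readout $v$, append $N$ steps with target $v$. Conditionally on the earlier samples, their average has mean

$$v+\bar Q(x^\circ-v) \tag{13}$$

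and mean squared deviation at most $\|x^\circ-v\|_n^2/N$. Taking $v=0$ shows that $\bar Qx^\circ$ is reachable. Subtracting shows that multiplication by $\bar Q$ preserves reachability.

By Lemma 9(a) and Weierstrass approximation, so does multiplication by any continuous function of $H_\circ$. In particular, $H_\circ x^\circ=(I+H_\circ)\bar Qx^\circ$ is reachable.

*Operation (iii), in case (b).* Since $|\langle v\rangle-\langle\mathrm{clip}_rv\rangle|\le\|v\|_n^2/r$, it suffices to reach $\langle f\rangle\mathbf 1$ for a readout $f$ with $\|f\|_\infty\le1$.

Lemma 9(a) bounds $\phi_1$ below by a positive constant depending on $\kappa$. Since $\Phi$ has rank $m$, Cauchy–Schwarz gives

$$\phi_2-\phi_1^2\ge(n/m-1)\phi_1^2\ge b_\kappa>0.$$

Consider the entrywise expression

$$\mathrm{clip}_1\left(\frac{\mathcal M_1f-(\mathcal M_0\mathbf 1)^2\odot f}{\max\{\mathcal M_1\mathbf 1-(\mathcal M_0\mathbf 1)^2,\ b_\kappa\}}\right). \tag{14}$$

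By Lemma 10, whp the following approximations hold with mean absolute error at most $C/\sqrt N$:

$$\mathcal M_0\mathbf 1\approx\phi_1\mathbf 1,\qquad\mathcal M_1\mathbf 1\approx\phi_2\mathbf 1,\qquad\mathcal M_1f\approx\phi_1^2f+(\phi_2-\phi_1^2)\langle f\rangle\mathbf 1.$$

At the right-hand values, (14) equals $\langle f\rangle\mathbf 1$. Markov's inequality over coordinates, continuity and boundedness show that (14) is as close as we wish to $\langle f\rangle\mathbf 1$ in $\|\cdot\|_n$ once $N$ is large. The event involved does not depend on $f$ or $y$, and its conditional probability given $A$ tends to one in probability.

Fix such an $N$. To approximate (14) by a readout, append $N$ steps with the constant target $r\mathbf 1$. They satisfy

$$\mathbf 1-x_j/r=Q_j\mathbf 1-Q_jx^\circ/r.$$

Subtract a readout close to $\bar Q\mathbf 1$ and take $r$ large. This gives readouts $\hat\xi_j$ arbitrarily close to $\xi_j$. The vector $f\odot\mathrm{clip}_r\hat\xi_j$ is a readout, and its distance from $f\odot\xi_j$ is at most $\|\hat\xi_j-\xi_j\|_n+\langle\xi_j^4\rangle^{1/2}/r$. Operation (ii) now gives readouts close to $\Phi(f\odot\xi_j)$ and $\Phi\xi_j$.

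Substitute these readouts into (14). The result is a bounded continuous function of readouts, so it is a readout. By Cauchy–Schwarz, the three vectors $\mathcal M_0\mathbf 1,\mathcal M_1\mathbf 1,\mathcal M_1f$ change arbitrarily little in mean absolute value, outside an event of arbitrarily small bootstrap probability. Since the result is bounded, $\langle f\rangle\mathbf 1$ is reachable.

*The plain average.* We have shown that $v=F(H_\circ,H_\circ x^\circ)$ is reachable. So is $t=v-H_\circ(x^\circ-v)$, and

$$t+\bar Q(x^\circ-t)=v.$$

Take a cascade of length $K_1$ with a readout close to $t$. Append $K-K_1$ steps with that readout as target. By (13), their average is close to $v$ for large $K$. The contribution of the first $K_1$ columns to the overall average tends to zero as $K\to\infty$. Finally, apply Lemma 8 to the whole cascade. ∎

For Theorem 2(a), apply Proposition 11 to the procedure $(H,b)\mapsto F(\mu H,\mu b)$, with $\kappa$ sufficiently large. Since $Hx^\circ=A^Ty$, Lemma 9(b) and uniform continuity of $F$ give (3).

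For Theorem 2(b), use $1/c$ in place of $\mu$. First choose $c$ small, using Lemma 9(c) and uniform continuity. Then apply Proposition 11(a) with a larger $\kappa$. ∎

## 10 PROOF OF THEOREM 3

### 10.1 The scalar recursion

Extend $h_\lambda$ by $h_0=1_{S>0}/\delta$ and $h_\infty=S/\mathbb ES$. Every $h_\lambda$ has mean one, and $(\omega+\sigma^2/S)h_{\sigma^2/\omega}$ is constant on $\{S>0\}$. Expanding the square gives

$$\mathcal T(\omega,\lambda)=\mathcal L(\omega)+\mathbb E\big[(\omega+\sigma^2/S)(h_\lambda-h_{\sigma^2/\omega})^2\big]. \tag{15}$$

Thus $\mathcal L=\inf_\lambda\mathcal T$. Cauchy–Schwarz gives $\mathbb Eh_\lambda^2\ge1/\delta$ and $\mathbb E[h_\lambda^2/S]\ge1/\mathbb ES$. Hence $\mathcal L$ increases with slope at least $1/\delta-1$, and $\mathcal L\ge\sigma^2/\mathbb ES$.

For $U=X_0+\tau Z$ with $\tau>0$, we have

$$\mathcal E(\tau)=\min\{\mathbb E(f(U)-X_0)^2:\ \mathbb E[Zf(U)]=0\}. \tag{16}$$

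To see this, let a feasible $f$ have error $\omega$. The errors $f(U)-X_0$ and $U-X_0$ are orthogonal. So a weighted average of $f(U)$ and $U$ has error $(1/\omega+1/\tau^2)^{-1}$, which must be at least $\mathrm{mmse}(\tau)$. Equality holds for $f(U)=(\mathbb E[X_0|U]-aU)/(1-a)$ with $a=\mathrm{mmse}(\tau)/\tau^2$.

Averaging $f$ over added Gaussian noise preserves the constraint, so $\mathcal E$ is nondecreasing. Constants are feasible, so $\mathcal E\le\mathrm{Var}X_0\le\bar\omega_0$. Therefore (4) decreases to its largest positive fixed point, or to zero if there is none. The second case requires $\sigma=0$.

For the Gaussian design, the Marchenko–Pastur equation reads $\lambda d=(1-d)(1-d/\delta)$. It follows that $\mathcal L(\omega)$ is the unique positive solution $\tau^2$ of $\tau^2=\sigma^2+\delta^{-1}(1/\omega+1/\tau^2)^{-1}$. Substituting $\omega=\mathcal E(\tau)$ gives (5).

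Fix a countable set $\mathcal D\subset C_c^\infty(\mathbb R)$ that is uniformly dense in $C_c(\mathbb R)$. A *schedule* $a$ consists of rationals $\lambda_0,\dots,\lambda_T>0$ and functions $\eta_0,\dots,\eta_{T-1}\in\mathcal D$. Write $\omega_a,\tau_a,\lambda_a,u_a,\hat x_a$ for the quantities of Fact B at its final time $T$. Then

$$\omega_a\ge\omega_*\ \text{ for every }a,\qquad\inf_a\tau_a=\tau_*. \tag{17}$$

The lower bounds follow by induction from (15), (16) and monotonicity. For the infimum, note that $\mathbb E\eta'(U)=\mathbb E[Z\eta(U)]/\tau$. So $\omega_{t+1}$ is continuous in $\eta_t$ for the $L^2$ norm of the law of $U_t$, and $\mathcal D$ is dense in that space. Since $\mathcal L$ and $\mathcal E$ are continuous, schedules can follow any finite part of (4) arbitrarily closely.

### 10.2 Procedures that do not know the model

Choose nonempty finite sets $\mathcal S_k$ increasing to the set of all schedules, such that every $\lambda_t$ in $\mathcal S_k$ is at most $k$. The procedure $F_k$ runs (6) for each $a\in\mathcal S_k$, with $d(\lambda)$ replaced by

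$$\max\big\{\langle H(H+\lambda I)^{-1}\mathbf 1\rangle,\ k^{-2}\big\}.$$

It computes the scores $\hat s_a=\langle\min(u_a^2,k)\rangle$ and returns

$$\mathrm{clip}_k\Big(\sum_aw_a\hat x_a\Big),\qquad w_a\propto\Big(\min_{b}\hat s_b+\frac1k-\hat s_a\Big)_+,\qquad\sum_aw_a=1.$$

This is a procedure in the sense of Definition 1. By induction, each iterate of (6) is a finite linear combination of vectors $\psi(H)A^Ty$ and $\psi(H)\eta_s(u^s)$. The coefficients are continuous functions of averages already computed. We store those vectors and averages, and never the iterates themselves. The vectors $\eta_t(u^t)$, $\eta_t'(u^t)$ and $\min(u_a^2,k)$, and the output, are then bounded continuous row-wise functions of stored vectors.

Fix a model with a non-flat spectrum. For large $k$ we have $d(k)>k^{-2}$. By Fact A, the replacements for $d(\lambda_t)$ are then consistent, so Fact B applies to every schedule in $\mathcal S_k$. Thus

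$$\hat s_a\to s_k(\tau_a),\qquad s_k(\tau)=\mathbb E\min\{(X_0+\tau Z)^2,k\}.$$

Whp, positive weight goes only to schedules with $s_k(\tau_a)\le\min_{b\in\mathcal S_k}s_k(\tau_b)+1/k$.

Let $a_k$ be any sequence of such schedules. Suppose that $\tau_{a_k}\to\tau\in[0,\infty]$ along a subsequence. Fatou's lemma gives $\mathbb EX_0^2+\tau^2\le\mathbb EX_0^2+\tau_b^2$ for every schedule $b$. By (17), it follows that $\tau_{a_k}\to\tau_*$. Since $\mathcal L(\omega_{a_k})\le\tau_{a_k}^2$, the slope bound on $\mathcal L$ gives $\omega_{a_k}\to\omega_*$.

If $\omega_*=0$, then $\sigma=0$, and the risk (7) is at most $\omega_{a_k}\to0$.

If $\omega_*>0$, then (15) gives $h_{\lambda_{a_k}}\to h_{\sigma^2/\omega_*}$ in $L^2$. The map $\lambda\mapsto h_\lambda$ is continuous on the compact interval $[0,\infty]$. It is injective because the spectrum is not flat. Hence $\lambda_{a_k}\to\sigma^2/\omega_*$, and (7) tends to

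$$\omega_*\big(1-d(\sigma^2/\omega_*)\big)=(1/\omega_*+1/\tau_*^2)^{-1}=\mathsf R_*.$$

A convex combination has error at most that of its worst member. Clipping adds at most $\|\mathrm{clip}_kx^\star-x^\star\|_n$ to the root error. Therefore, for every $\varepsilon>0$ and all sufficiently large $k$,

$$\|F_k(H,A^Ty)-x^\star\|_n^2\le\mathsf R_*+\varepsilon\quad\text{whp.} \tag{18}$$

### 10.3 The penalties

For $k\ge2$, apply Proposition 11 to $F_k$ with $\kappa=k$ and accuracy $1/k$. Choose the resulting thresholds $K_k$ strictly increasing. For $K_k\le K<K_{k+1}$, let $\rho_K$ be the penalty obtained. For $K<K_2$, take $\rho_K=\|\cdot\|_2^2$. This definition involves no model parameter.

In any fixed model, the conditions of Proposition 11(b) hold for all large $k$, and $\|y\|_2\le k\sqrt n$ whp. By Lemma 9(b), continuity of $F_k$ and Markov's inequality,

$$\limsup_{n\to\infty}\mathbb P\big\{\|x^{\rho_K}-F_k(H/\mu,A^Ty/\mu)\|_n>2k^{-1/2}\big\}\le k^{-1/2}.$$

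The rescaled data $(A/\sqrt\mu,y/\sqrt\mu)$ again follow the model. They have a non-flat spectrum, the same signal and the same $\mathsf R_*$. Applying (18) to them completes the proof. ∎

## 11 PROOFS OF THEOREMS 4 AND 5

The design is Gaussian throughout this appendix. Let $W_{kj}$ be the multiplicity of index $k$ in $\mathcal I_j$. Let $e=y\mathbf 1^T-AX$ and $R=W\odot e$. For differentiable $\rho$, stationarity reads $A^TR=\nabla\rho(X)$, where the gradient acts on rows.

### 11.1 Reduction and proof of Theorem 4

Comparison with $x^\circ\mathbf 1^T$, which has zero residuals, gives $\|X\|_n\le C$ whp, uniformly over all weights. We make three changes, each of which moves $X$ arbitrarily little whp.

*Smoothing.* Write $\rho=\gamma\|\cdot\|_2^2/2+f$ with $\gamma>0$ and $f$ convex. Replace $f$ by its Moreau envelope with parameter $t$, convolved with $N(0,tI)$. Subgradients of $f$ grow at most linearly, so the penalty changes by $O(\sqrt t)(1+\|v\|_2^2)$. By strong convexity, the change in $X$ vanishes as $t\to0$. This operation preserves separability and symmetry. After decreasing $\gamma$, we may assume that $\rho$ is smooth and $\gamma I\preceq\nabla^2\rho\preceq\gamma^{-1}I$.

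*Truncation.* For two weight arrays $W$ and $W'$, strong convexity gives

$$\gamma\|X-X'\|_F^2\le\sum_{k,j}(W_{kj}e_{kj}-W'_{kj}e'_{kj})(e'_{kj}-e_{kj}). \tag{19}$$

Terms with equal weights are nonpositive. If $W'=\min(W,M)$, each other term is at most $2|R_{kj}R'_{kj}|/M$. Stationarity gives $\|R\|_F^2\le\kappa\|\nabla\rho(X)\|_F^2\le Cn$, and likewise for $R'$. Hence $\|X-X'\|_n^2\le C/M$.

*Independent weights.* Replace each sample size $L$ by an independent Poisson$(cm)$ size, adding or deleting uniform draws. The new multiplicities are i.i.d. Whp, the sizes change by at most $m^{0.6}$ and all new multiplicities are at most $\log m$. On this event, given the data and the new multiplicities, each entry has changed with probability at most $m^{-1/3}$ for large $m$.

Apply (19) to the two truncated arrays, with primes for the Poisson version. Each changed term is at most $M|e'_{kj}|\,|e_{kj}-e'_{kj}|$. The sum of $(e'_{kj})^2$ over changed entries is $o_P(n)$. Hence $\|X-X'\|_n\to0$ in probability.

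We may thus assume that the weights are i.i.d. in $\{0,\dots,M\}$. This includes the case without resampling, in which they all equal one. The bounds to be proved do not depend on $\rho$ or $M$, so they transfer to the original problem. So does the existence of a limiting risk.

Fact C extends to vectors that can be approximated to any accuracy, whp and in normalized norm, by vectors of the kind it describes. Call such a vector *observable* if the approximations use $x^\star$ and $z$ only through $y$. Observable vectors are closed under the operations in Fact C. They are also closed under multiplication by the bounded weights: clip the vector first, and use Wasserstein-2 convergence to control the error.

Gradient descent on (1) converges whp at a geometric rate independent of $n$. Hence the columns of $X$ and $R$ are observable. Fact C now proves Theorem 4. ∎

### 11.2 The law of one row

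Related descriptions of jointly trained learners appear in Loureiro et al. (2022). We prove the version we need from Fact D.

**Lemma 12 (Decoupling)** *In the reduced problem with $\sigma>0$, let $(X_0,V,\zeta_0)$ have the limiting empirical law of the rows of $(x^\star,X,A^Tz)$. There is a $K\times K$ matrix $B\succeq0$ such that $\zeta_0$ and*

$$\zeta=\nabla\rho(V)+B(V-X_0\mathbf 1)$$

*are jointly centered Gaussian and independent of $X_0$, with $\mathbb E[\zeta_0\zeta]=\sigma^2B\mathbf 1$. In case (a) of Theorem 5, $B$ is diagonal. In case (b), $B\mathbf 1$ is a multiple of $\mathbf 1$.*

*Proof.* Put $D=X-x^\star\mathbf 1^T$. Comparing (1) with its value at zero gives $\mathbb E(\|D\|_F^2+\|R\|_F^2)\le Cn$. By exchangeability, $\mathbb E\|D[i]\|_2^2\le C$.

Let $\mathcal H$ act on row $i$ by $\nabla^2\rho(X[i])$, and let $\mathcal W$ multiply entrywise by $W$. Differentiate $R=\mathcal W(z\mathbf 1^T-AD)$ and $A^TR=\nabla\rho(X)$ with $x^\star$ fixed. This gives

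$$dR=\mathcal V(dz\,\mathbf 1^T-dA\,D)-\mathcal U(dA^TR), \tag{20}$$

where

$$\mathcal U=\mathcal WA(\mathcal H+A^T\mathcal WA)^{-1},\qquad\mathcal V=\mathcal W-\mathcal UA^T\mathcal W.$$

For every $A$, we have $0\preceq\mathcal V\preceq MI$ and $\|\mathcal U\|\le\sqrt{M/\gamma}$. Write $\mathcal V$ in $m\times m$ blocks, and put $\hat B_{jl}=\mathrm{tr}\,\mathcal V_{jl}/m$. Then $0\preceq\hat B\preceq MI$, and $\hat B$ is diagonal in case (a).

Let $a_i$ be column $i$ of $A$, and let $R_j$ be column $j$ of $R$. As a map of $da_i$, the last term of (20) has rank at most $K$ and norm $O(\|R\|_F)$. Therefore

$$\frac1m\,\mathrm{div}_{a_i}R_j=-(\hat BD[i])_j+O\Big(\frac{\|R\|_F}m\Big),\qquad\mathbb E\|\nabla_{a_i}R\|_F^2=O(m).$$

Let $\bar R$ be the average of $R$ over $(a_1,a_2)$. The Gaussian Poincaré inequality gives $\mathbb E\|R-\bar R\|_F^2=O(1)$. Apply Fact D in the variable $(a_1,a_2)$ to the fields $(R_j-\bar R_j,0)$ and $(0,R_j-\bar R_j)$. For $i=1,2$, this yields

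$$\zeta^{(i)}:=\nabla\rho(X[i])+\hat BD[i]=\bar R^Ta_i+o_P(1).$$

By Fact C, $(R,z)^T(R,z)/m$ has a deterministic limit $\Gamma$. Conditionally on everything except $a_1,a_2$, the vectors $(\bar R,z)^Ta_1$ and $(\bar R,z)^Ta_2$ are independent centered Gaussians. Their covariance tends to $\Gamma$ in probability.

Thus the triples $(x_i^\star,\zeta^{(i)},a_i^Tz)$, $i=1,2$, converge in law to independent draws from $\pi\otimes N(0,\Gamma)$. By exchangeability, the empirical average of any bounded continuous function of the $n$ triples has the right limiting mean and vanishing variance. So their empirical law converges in probability to $\pi\otimes N(0,\Gamma)$.

Fact D in the variable $z$, together with (20), gives

$$R^Tz/m=\sigma^2\hat B\mathbf 1+o_P(1).$$

In case (b), the columns of $R$ are exchangeable jointly with $z$. The deterministic limit of the left side then has equal entries.

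Pass to a subsequence on which all these convergences are almost sure. Fix one such outcome, and let $B$ be a limit point of $\hat B$. It has all the stated properties. ∎

### 11.3 Proof of Theorem 5

Put $b=B\mathbf 1$ and $Y=\nabla\rho(V)+BV=X_0b+\zeta$. Then $V=\Psi(Y)$ for a Lipschitz map $\Psi$ with Jacobian $(\nabla^2\rho+B)^{-1}$. The risk is $\mathsf R(\rho)=\mathbb E(\mathbf 1^TV/K-X_0)^2$.

If $b=0$, then $V$ is independent of $X_0$. The risk is then at least $\mathrm{Var}X_0\ge\mathrm{cmse}(\tau_*)$, which suffices in all three cases.

Otherwise, let $w$ minimize $\mathrm{Var}(w^T\zeta)$ subject to $w^Tb=1$, and let $\tau^2$ be the minimum. Then $\mathrm{Cov}(\zeta)w=\tau^2b$. Consequently,

$$U=w^TY=X_0+\tau Z,\qquad Y=Ub+\zeta',$$

where $\zeta'$ is independent of $(X_0,U)$. In particular, $\mathrm{mmse}(\tau)\le\mathsf R(\rho)$.

The variable $U$ is the limit of the observable vector $u$ with entries $u_i=w^T(\nabla\rho(X[i])+BX[i])$. Applying Fact C to Lipschitz functions of $u$ gives $\mathrm{mmse}(\tau)\ge\mathsf R_*$. Hence $\tau\ge\tau_*$. Averaging a denoiser over added Gaussian noise preserves $\theta'\le1$, so

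$$\mathrm{cmse}(\tau)\ge\mathrm{cmse}(\tau_*). \tag{21}$$

*Cases (a) and (b).* Let $\theta(t)=\mathbb E\,\mathbf 1^T\Psi(tb+\zeta')/K$. Jensen's inequality gives $\mathsf R(\rho)\ge\mathbb E(\theta(U)-X_0)^2$. Also,

$$\theta'(t)=\frac1K\,\mathbb E\,\mathbf 1^T(\nabla^2\rho+B)^{-1}B\mathbf 1,$$

with the Hessian evaluated at $\Psi(tb+\zeta')$. In case (a), both matrices are diagonal, so $\theta'\le1$. In case (b), $B\mathbf 1=\beta\mathbf 1$ for some $\beta\ge0$, so $\theta'\le\beta/(\gamma+\beta)\le1$. Now apply (21).

*Case (c).* Let $\Delta=\mathsf R(\rho)-\mathsf R_*$. If $\Delta\ge(\mathrm{Var}X_0-\mathsf R_*)/2$, then $\Delta\ge\mathsf G/2$. Otherwise, the inequality $\mathrm{mmse}(\tau)\le\mathsf R(\rho)$ bounds $\tau$ by a constant $\tau_{\max}(\pi,\sigma,\delta)$.

For every observable $f$ and real $t$, the vector $x^\rho+tf$ has limiting risk at least $\mathsf R_*$. Minimizing over $t$ gives

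$$\big|\lim f^T(x^\rho-x^\star)/n\big|\le\sqrt\Delta\,\lim\|f\|_n. \tag{22}$$

Without resampling, averaging the stationarity equations gives

$$\nabla\rho(X)\mathbf 1/K=A^Tz-H(x^\rho-x^\star). \tag{23}$$

Define $\chi(t)=\mathbb E[\mathbf 1^T\nabla\rho(V)/K\mid U=t]$. Since $\nabla\rho(V)=Y-B\Psi(Y)$, the function $\chi$ is Lipschitz, and

$$\chi'(t)=\frac1K\,\mathbb E\,\mathbf 1^T\big(B-B(\nabla^2\rho+B)^{-1}B\big)\mathbf 1\ge0.$$

Lemma 12 gives $\mathbb E[\zeta_0\,w^T\zeta]=\sigma^2$. For bounded Lipschitz $\varphi$, Gaussian integration by parts therefore yields

$$\mathbb E[\zeta_0\varphi(U)]=\sigma^2\mathbb E\varphi'(U)=\sigma^2\mathbb E[s_\tau(U)\varphi(U)].$$

Take the inner product of (23) with $\varphi(u)$, and use (22) with $f=H\varphi(u)$. Such functions $\varphi$ are dense in $L^2(p_\tau)$, so

$$\|\chi-\sigma^2s_\tau\|_{L^2(p_\tau)}\le\kappa\sqrt\Delta.$$

The function $\theta(t)=t-\tau^2\chi(t)/\sigma^2$ has slope at most one. It is within $\kappa\tau^2\sqrt\Delta/\sigma^2$ of the posterior mean in $L^2(p_\tau)$. By (21),

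$$\mathsf R_*+\mathsf G\le\mathrm{mmse}(\tau)+\frac{\kappa^2\tau^4}{\sigma^4}\Delta\le\mathsf R_*+\Big(1+\frac{\kappa^2\tau_{\max}^4}{\sigma^4}\Big)\Delta.$$

Since $\kappa$ depends only on $\delta$, this proves (c).

Finally, suppose that $\mathsf G=0$. Then the posterior mean is an $L^2(p_{\tau_*})$ limit of functions with slope at most one. So $s_{\tau_*}$ is a limit of nondecreasing functions and is itself nondecreasing. This means that $p_{\tau_*}$ is log-concave. ∎

## 12 PROOFS OF COROLLARIES 6 AND 7

*Corollary 6.* The minimizer $t$ in the definition of $\delta_{\ell_1}$ is positive. At unit noise, soft thresholding at $t$ has risk at most $1+t^2$ for every signal value. Its risk is therefore at most $\delta_{\ell_1}$ for every $\alpha$-sparse law, and $\delta_*\le\delta_{\ell_1}$.

Suppose that equality holds. Along a maximizing sequence of laws, the posterior means approach soft thresholding in $L^2$ of the observation law. Each observation density is at least $1-\alpha$ times the standard normal density. So a subsequence of the posterior means converges to soft thresholding almost everywhere.

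Along a further subsequence, the laws converge vaguely to a measure with mass at least $1-\alpha$ at zero. The observation densities and their derivatives then converge pointwise to a smooth positive function $p$ and its derivative. The posterior means thus converge to the smooth function $u+p'(u)/p(u)$. This contradicts the corner of soft thresholding at $t$.

Rescaling preserves $\alpha$-sparsity, so $\mathrm{mmse}(\tau)\le\delta_*\tau^2$. Equation (5) gives $\tau_*^2\le\delta\sigma^2/(\delta-\delta_*)$. Theorems 3 and 4 now give the stated bound. ∎

*Corollary 7.* We have $\sigma\le\tau_*\le C\sigma$. Rounding to the nearest atom shows that $\mathrm{mmse}(\tau_*)\le Ce^{-1/(C\sigma^2)}$.

For the lower bound, take atoms $a<b$ of $\pi$, and let $\sigma$ be small enough that $4\tau_*\le b-a$. If $\theta'\le1$, then for $t\in[1,2]$,

$$\big(b-\theta(b-\tau_*t)\big)+\big(\theta(a+\tau_*t)-a\big)\ge2\tau_*.$$

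One of the two errors is therefore at least $\tau_*$. Integrating over $t$ gives

$$\mathrm{cmse}(\tau_*)\ge\min\{\pi(\{a\}),\pi(\{b\})\}\ \mathbb P(1\le Z\le2)\ \sigma^2.$$

Parts (a) and (b) of Theorem 5 complete the proof. ∎
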